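\documentclass[a4paper,10pt]{article}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\wto}{\xrightarrow{w}}
\newcommand{\dto}{\rightsquigarrow}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\DD}{\mathbb{D}_\Phi}
\newcommand{\norm}[1]{\|#1\|_\infty}
\DeclareMathOperator{\cov}{cov}

\newtheorem{theorem}{Theorem}

\begin{document}
\title{A Short Proof of the Limit Theorem for the\\ Euclidean Likelihood Estimator of the Spectral Measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The spectral measure of a bivariate extreme value distribution has mean $1/2$, a constraint which can be imposed on its empirical version by Euclidean likelihood. We give a short proof of the limit theorem for the resulting estimator, due to M.~de Carvalho, B.~Oumow, J.~Segers and M.~Warcho\l{} (2013). A covariance identity and Slutsky's lemma take the place of Hadamard differentiability and the extended continuous mapping theorem, and the two continuity assumptions in the original statement are not needed. The maximum empirical likelihood estimator satisfies an implicit form of the equation that defines the Euclidean one. This gives a direct proof that the two estimators have the same limit, with an explicit bound on their distance.
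\end{abstract}

\section{Introduction}

Dependence between the extremes of two random variables is encoded by the spectral measure, a probability distribution on $[0,1]$ with mean $1/2$; see \citet[][\S 8--9]{BGST}. The empirical spectral measure of \cite{EHP} usually has the wrong mean. \cite{ES} correct this by reweighting its atoms through empirical likelihood. \citet{COSW} use Euclidean likelihood instead, which gives the weights in closed form. Their main result, Theorem~2, transfers a weak limit of the empirical spectral measure to the reweighted estimator.

Their proof introduces a sequence of difference quotients, each on its own domain. Convergence of these quotients along convergent sequences of functions is a computation left to the reader, and the extended continuous mapping theorem completes the argument. This amounts to showing that the reweighting map is Hadamard differentiable. \cite{LS} extend the estimator to all $L_p$-norms, again by Hadamard differentiability and the functional delta method. In both papers, agreement with the empirical likelihood limit is obtained by comparison with Theorem~4.1 of \cite{ES}, which has a proof of its own.

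In this paper we prove the theorem without differentiating anything. The Euclidean correction is the product of the error in the mean, which is exactly linear in the error in the distribution function, and a regression coefficient, which only has to be consistent. The covariance identity of \cite{Hoeffding} writes this coefficient as a ratio of two integrals of one quadratic expression in the distribution function, and consistency can be read off. The ingredients are classical. In particular, the principle that a consistent coefficient suffices is familiar from regression estimators and control variates \citep{Cochran,GS}, whose link with Euclidean likelihood is discussed by \cite{ABR}. Our contribution is to combine them into a complete proof of a few lines, valid under weaker hypotheses.

Sections~\ref{sec:background} and~\ref{sec:estim} recall the setting and the estimators. The results are stated in Section~\ref{sec:asym} and their scope is discussed in Section~\ref{sec:discussion}. Appendix~\ref{app:proofs} contains the whole proof of the main theorem. The comparison with empirical likelihood, which that proof does not use, is carried out in Appendix~\ref{app:el}.

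\section{Background}
\label{sec:background}

Let $(X,Y)$ have continuous margins $F_X$ and $F_Y$, and put $X^* = 1/\{1-F_X(X)\}$ and $Y^* = 1/\{1-F_Y(Y)\}$. The pseudo-radius and pseudo-angle are $R = X^*+Y^*$ and $W = X^*/R$. When $(X^*,Y^*)$ is in the domain of attraction of an extreme value distribution,
\[
  \Pr[\, W \in \cdot \mid R > t \,] \wto H(\,\cdot\,), \qquad t \to \infty,
\]
where the spectral measure $H$ satisfies
\begin{equation}
\label{eq:constraint}
  \int_{[0,1]} w \, \dd H(w) = 1/2.
\end{equation}
We use the same symbol for a measure and its distribution function. Throughout, $H$ is nondegenerate, that is, different from the point mass at $1/2$. This and \eqref{eq:constraint} are the only properties of $H$ that we use.

In a sample of size $n$, one estimates the margins and retains the pseudo-angles $w_1,\ldots,w_k$ of the observations whose pseudo-radius exceeds a high threshold. The empirical spectral measure is $\dot H(w) = k^{-1}\sum_{i=1}^k I(w_i \le w)$. The $w_i$ are in general neither independent nor distributed according to $H$, and no such assumption is made below.

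\section{Maximum Euclidean Likelihood Estimator}
\label{sec:estim}

Let $\DD$ be the set of distribution functions of nondegenerate probability measures on $[0,1]$. For $F \in \DD$ with mean $\mu_F$ and variance $\sigma_F^2 > 0$, write
\[
  \kappa_F(w) = \int_{[0,w]} (\mu_F - v) \, \dd F(v), \qquad z_F(w) = \sigma_F^{-2}\,\kappa_F(w), \qquad w \in [0,1].
\]
Up to a translation by $\mu_F$, the function $z_F$ is the zero-bias density of \cite{GR}.

Consider weights $p_1,\ldots,p_k$ subject to $\sum_i p_i = 1$ and $\sum_i p_i w_i = 1/2$. Euclidean likelihood selects the real weights minimizing $\sum_i (kp_i-1)^2$. If $\dot H \in \DD$, these are
\[
  \hat p_i = \frac1k \bigl\{ 1 + (\mu_{\dot H} - 1/2)\, \sigma_{\dot H}^{-2}\, (\mu_{\dot H} - w_i) \bigr\}, \qquad i = 1,\ldots,k.
\]
Indeed, this vector satisfies the constraints and differs from $(1/k,\ldots,1/k)$ by a linear combination of their normal vectors. Summing over the $i$ with $w_i \le w$ gives the maximum Euclidean likelihood estimator $\hat H = \Phi(\dot H)$, where
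\begin{equation}
\label{eq:Phi}
  \Phi(F) = F + (\mu_F - 1/2)\, z_F, \qquad F \in \DD.
\end{equation}
This is the map $\Phi$ of \citet[][\S 4]{COSW}.

The maximum empirical likelihood estimator $\ddot H(w) = \sum_i \ddot p_i \, I(w_i \le w)$ uses the positive weights maximizing $\sum_i \log p_i$ under the same constraints. If $\min_i w_i < 1/2 < \max_i w_i$, the maximizer exists and is unique, and for some $\lambda \in \mathbb{R}$ it satisfies the Lagrange equations \citep[p.~22]{Owen}
\begin{equation}
\label{eq:lagrange}
  1/k = \{ 1 + \lambda (w_i - 1/2) \}\, \ddot p_i, \qquad i = 1,\ldots,k.
\end{equation}

\section{Large-Sample Theory}
\label{sec:asym}

We work in the space $\ell^\infty([0,1])$ of bounded functions with the supremum norm. Weak convergence, written `$\dto$', is that of \cite{VW}. The symbols $o_P$ and $O_P$ refer to outer probability, so the estimators need not be measurable. Two standard facts will be used.
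\begin{itemize}
\item \emph{Continuous mapping.} If $\xi_n \dto \xi$ and $g$ is a continuous map defined on a set in which $\xi$ and all $\xi_n$ take their values, then $g(\xi_n) \dto g(\xi)$ \citep[Theorems~1.3.6 and~1.3.10]{VW}. In particular, $\norm{\xi_n} \dto \norm{\xi}$, so that $\norm{\xi_n} = O_P(1)$.
\item \emph{Slutsky's lemma.} If $\xi_n \dto \xi$ and $\norm{\eta_n - \xi_n} = o_P(1)$, then $\eta_n \dto \xi$ \citep[Lemma~1.10.2]{VW}.
\end{itemize}

Let $H$ be a nondegenerate spectral measure, let $\dot H_n$ be arbitrary maps from probability spaces into $\DD$, and put $\hat H_n = \Phi(\dot H_n)$.

\begin{theorem}[Consistency]
\label{thm:consistency}
If $\norm{\dot H_n - H} = o_P(1)$, then $\norm{z_{\dot H_n} - z_H} = o_P(1)$ and $\norm{\hat H_n - H} = o_P(1)$.
\end{theorem}

\begin{theorem}[Asymptotic normality]
\label{thm:an}
Suppose that $0 < r_n \to \infty$ and that $r_n(\dot H_n - H) \dto \beta$ in $\ell^\infty([0,1])$, where the paths of $\beta$ are Borel functions. Then $r_n(\hat H_n - H) \dto \gamma$ in $\ell^\infty([0,1])$, where
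\begin{equation}
\label{eq:gamma}
  \gamma(w) = \beta(w) - \sigma_H^{-2} \int_0^1 \beta(v)\,\dd v \int_{[0,w]} (1/2 - v)\,\dd H(v), \qquad w \in [0,1].
\end{equation}
\end{theorem}

These statements contain Theorems~1 and~2 of \cite{COSW}, the second of which assumes in addition that $H$ and the paths of $\beta$ are continuous. Both are proved in Appendix~\ref{app:proofs}.

The next result, proved in Appendix~\ref{app:el}, shows that the two likelihoods lead to the same limit. It makes no appeal to the limit theorem for $\ddot H$ in \cite{ES}.

\begin{theorem}[Asymptotic equivalence]
\label{thm:el}
Let $\dot H$ be the empirical distribution function of any points $w_1,\ldots,w_k \in [0,1]$. If $\norm{\dot H - H} \le \sigma_H^2/5$, then $\hat H$ and $\ddot H$ are well defined and
\begin{equation}
\label{eq:bound}
  \norm{\ddot H - \hat H} \le 32\, \sigma_H^{-6}\, \norm{\dot H - H}^2.
\end{equation}
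Hence, if the $\dot H_n$ in Theorem~\ref{thm:an} are empirical distribution functions, then $\norm{\ddot H_n - \hat H_n} = O_P(r_n^{-2})$ and $r_n(\ddot H_n - H) \dto \gamma$, however $\ddot H_n$ is defined when no maximizer exists.
\end{theorem}

\section{Discussion}
\label{sec:discussion}

No derivative is needed in Theorem~\ref{thm:an} because the only nonlinear term in \eqref{eq:Phi}, namely $z_F$, is multiplied by a factor that is affine in $F$ and vanishes at $H$. Theorem~\ref{thm:el} rests on the pair of exact equations
\[
  \hat H = \dot H + (\mu_{\dot H} - 1/2)\, z_{\dot H}, \qquad
  \ddot H = \dot H + (\mu_{\dot H} - 1/2)\, z_{\ddot H}.
\]
Euclidean likelihood computes the coefficient before reweighting, and empirical likelihood computes it afterwards. \cite{NS} observe the same contrast in the first-order conditions for parameter estimators in moment models. In survey sampling, a comparable equivalence between calibration and regression estimators is due to \cite{DS}.

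As in the original theorem, weak convergence of $r_n(\dot H_n - H)$ is a hypothesis. For the rank-based empirical spectral measure, sufficient conditions are provided by Theorem~3.1 of \cite{ES}. They also point out that the hypothesis fails for that estimator when $H$ has atoms at the endpoints. Dropping the continuity assumptions from Theorem~\ref{thm:an} does not alter this.

\appendix

\section{Proofs}
\label{app:proofs}

We abbreviate $\int_0^1 f(v)\,\dd v$ to $\int f$.

\begin{proof}[Proof of Theorem~\ref{thm:consistency}]
Let $V$ have distribution $F \in \DD$, so that $\kappa_F(w) = \cov\{1-V,\, I(V \le w)\}$. In the identity
\[
  1 - V = \int_0^1 I(V \le v)\,\dd v,
\]
take in turn the expectation, the covariance with $I(V \le w)$, and the covariance with $1-V$. By Fubini's theorem,
\begin{equation}
\label{eq:hoeffding}
  1 - \mu_F = \int F, \qquad
  \kappa_F(w) = \int_0^1 F(v \wedge w)\,\{1 - F(v \vee w)\}\,\dd v, \qquad
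  \sigma_F^2 = \int \kappa_F.
\end{equation}
Both factors in the middle integrand lie in $[0,1]$, whence
\begin{equation}
\label{eq:lipschitz}
  \norm{\kappa_F - \kappa_G} \le 2\,\norm{F - G}, \qquad F, G \in \DD.
\end{equation}
Thus $z_F = \kappa_F / \int \kappa_F$ is a continuous function of $F \in \DD$, which gives the first assertion. The first formula in \eqref{eq:hoeffding} and $\mu_H = 1/2$ yield $\mu_F - 1/2 = -\int (F-H)$, so that \eqref{eq:Phi} becomes
\begin{equation}
\label{eq:exact}
  \hat H_n - H = (\dot H_n - H) - z_{\dot H_n} \int (\dot H_n - H).
\end{equation}
The right-hand side has norm at most $(1 + \norm{z_{\dot H_n}})\,\norm{\dot H_n - H} = o_P(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:an}]
Put $\beta_n = r_n(\dot H_n - H)$ and multiply \eqref{eq:exact} by $r_n$:
\[
  r_n(\hat H_n - H) = \Bigl( \beta_n - z_H \int \beta_n \Bigr) + (z_H - z_{\dot H_n}) \int \beta_n.
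\]
The map $f \mapsto f - z_H \int f$ is linear and bounded on the bounded Borel functions, so the first term converges weakly to $\beta - z_H \int \beta = \gamma$. Since $\norm{\beta_n} = O_P(1)$ and $r_n \to \infty$, Theorem~\ref{thm:consistency} applies, and the second term has norm $o_P(1)\,O_P(1) = o_P(1)$. Slutsky's lemma ends the proof.
\end{proof}

\section{Comparison with Empirical Likelihood}
\label{app:el}

\begin{proof}[Proof of Theorem~\ref{thm:el}]
Write $F = \dot H$ and $\delta = \norm{F - H} \le \sigma_H^2/5$. If $U + 1/2$ has distribution $H$, then $E[U] = 0$ and $|U| \le 1/2$, so that
\[
  \sigma_H^2 \le \tfrac12 E|U| = E[U \vee 0] \le \tfrac12 \Pr[U > 0],
\]
and likewise for $-U$. Hence $H$ gives mass at least $2\sigma_H^2 > \delta$ to each of $[0,1/2)$ and $(1/2,1]$, and $F$ gives positive mass to both. Therefore $\hat H$ and $G = \ddot H$ are well defined, and $F, G \in \DD$. By \eqref{eq:hoeffding} and \eqref{eq:lipschitz}, we have $|\mu_F - 1/2| \le \delta$ and $\sigma_F^2 \ge \sigma_H^2 - 2\delta$.

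Equation \eqref{eq:lagrange} says that $\dd F(v) = \{1 + \lambda(v - 1/2)\}\,\dd G(v)$, where $\mu_G = 1/2$. Integrating the functions $I(v \le w)$, $v - 1/2$ and $(v-1/2)^2$ against both sides gives
\[
  F = G - \lambda \kappa_G, \qquad
  \mu_F - 1/2 = \lambda \sigma_G^2, \qquad
  \sigma_F^2 \le \int_{[0,1]} (v - 1/2)^2\,\dd F(v) \le \sigma_G^2 + \tfrac12 |\lambda| \sigma_G^2.
\]
The first two relations show that
\begin{equation}
\label{eq:implicit}
  G = F + (\mu_F - 1/2)\, z_G.
\end{equation}
The last two, which adapt the usual way of bounding the multiplier \citep[Ch.~11]{Owen}, show that $\sigma_G^2 \ge \sigma_F^2 - \delta/2$. So both $\sigma_F^2$ and $\sigma_G^2$ are at least $\sigma_H^2 - 5\delta/2 \ge \sigma_H^2/2$.

By \eqref{eq:hoeffding}, the quantities $\kappa_F$, $\kappa_G$ and $\sigma_F^2$ take values in $[0,1]$. From \eqref{eq:implicit} we obtain $\norm{G - F} \le 2\sigma_H^{-2}\delta$, and then, from \eqref{eq:hoeffding} and \eqref{eq:lipschitz},
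\[
  \norm{z_G - z_F}
  = \frac{\norm{\sigma_F^2 (\kappa_G - \kappa_F) + (\sigma_F^2 - \sigma_G^2)\,\kappa_F}}{\sigma_F^2\,\sigma_G^2}
  \le \frac{4\,\norm{G - F}}{\sigma_H^4/4}
  \le 32\,\sigma_H^{-6}\,\delta.
\]
Subtracting \eqref{eq:Phi} from \eqref{eq:implicit} gives $\ddot H - \hat H = (\mu_F - 1/2)(z_G - z_F)$, and \eqref{eq:bound} follows.

Under the hypotheses of Theorem~\ref{thm:an}, we have $\norm{\dot H_n - H} = O_P(r_n^{-1})$, so \eqref{eq:bound} applies outside a set whose outer probability tends to zero. Thus $\norm{\ddot H_n - \hat H_n} = O_P(r_n^{-2})$, and $r_n(\ddot H_n - H) \dto \gamma$ by Theorem~\ref{thm:an} and Slutsky's lemma.
\end{proof}

\end{document}
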